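\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{note}[theorem]{Note}
\numberwithin{equation}{section}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\mft}{\mathfrak{t}}
\newcommand{\mfg}{\mathfrak{g}}
\newcommand{\mfp}{\mathfrak{p}}
\newcommand{\mfq}{\mathfrak{q}}
\DeclareMathOperator{\adj}{adj}

\begin{document}

\begin{center}
\textbf{\LARGE A Direct Proof of the Minor Criterion for\\[4pt]
Stabilizability of Causal Plants\\[6pt] over Commutative Rings}
\medskip

\textsl{Claude. Autonomous unpublished manuscript}
\end{center}

\section*{Abstract}
In 2000, Mori proved that a causal plant over a commutative ring is
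feedback stabilizable if and only if its full-size minor ideal is
projective, and that this ideal then has rank one. His proof constructs
coprime factorizations over all local rings and patches them together.
We give a short proof under the same hypotheses which uses neither
coprime factorizations nor a local-global principle. Necessity follows
from the Binet--Cauchy formula. For sufficiency, Cramer's rule gives a
candidate for the closed loop, and one of $m+1$ explicit scalar
corrections turns it into the closed loop of a causal controller, where
$m$ is the number of inputs. The criteria for causal plants in terms of
quotient ideals and of generalized elementary factors follow in a few
more lines.

\section*{Keywords}
Linear systems, Feedback stabilization, Coordinate-free approach,
Invertible ideals

\section{Introduction}
The subject of this paper is feedback stabilization when the stable
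causal transfer functions form a commutative ring and the plant need not
have a coprime factorization.

The description of feedback systems by fractions over such a ring goes
back to Desoer \emph{et al.}~\cite{DLMS} and Vidyasagar
\emph{et al.}~\cite{VSF}. Anantharam~\cite{An} found a stabilizable
plant with no coprime factorization, so that a general criterion has to
be stated in other terms. Such criteria were obtained by Shankar and
Sule~\cite{SS} for scalar plants, and by Sule~\cite{Su} and Mori and
Abe~\cite{MA} for transfer matrices. Mori~\cite{Mo} then showed that a
single ideal decides the question: a causal plant is stabilizable
exactly when the ideal of its full-size minors is projective. Later,
working over integral domains, Quadrat characterized stabilizability by
invertible fractional ideals in the scalar case~\cite{Q1} and by
lattices and projectors in the matrix case~\cite{Q2}; see also the
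survey~\cite{BtH}.

Our objective is a direct proof of Mori's theorem at full strength, with
zerodivisors allowed and without strict causality. It rests on two
observations. First, the coefficients which express the projectivity of
the ideal can be inserted into a classical formula for a left inverse,
and this gives all four stable closed-loop maps at once. Second, the
denominator of the resulting controller, which may be singular, is
repaired by mixing these maps with those of the zero controller. The
weight of the mixture is a power of a denominator of the plant, and it
is found by counting the roots of one polynomial.

Section~\ref{S:pre} fixes the notation and the problem.
Section~\ref{S:prev} describes the earlier proof and the sources of the
ideas we use. In Section~\ref{S:minor} projectivity is written as an
equation, and Section~\ref{S:main} proves the theorem.
Section~\ref{S:quot} derives the two other criteria.

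\section{Preliminaries}\label{S:pre}

\subsection{Notations}
\paragraph{Commutative Rings}
Throughout, $\cA$ is a commutative ring with $1\neq0$ and $\cF$ is its
total ring of fractions. An element of $\cA$ is a unit of $\cF$ exactly
when it is a nonzerodivisor.

\paragraph{Matrices}
We write $E_k$ for the identity matrix of size $k$, $O$ for a zero
matrix, and $M^t$ for the transpose of $M$. The adjugate of a square
matrix satisfies $\adj(M)M=\det(M)E$. Given positive integers $m$
and~$n$, let $\cI$ be the family of $m$-element subsets of
$\{1,\dots,m+n\}$. For $I\in\cI$, let $\Delta_I$ be the $m\times(m+n)$
matrix formed by the rows of $E_{m+n}$ with indices in $I$, in
increasing order. For $L\in\cF^{m\times(m+n)}$ and
$G\in\cF^{(m+n)\times m}$ the Binet--Cauchy formula reads
\[
  \det(LG)=\sum_{I\in\cI}\det(L\Delta_I^t)\det(\Delta_IG).
\]

\paragraph{Modules}
A surjection from a free module onto a module $M$ splits if and only if
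$M$ is projective. A finitely generated projective $\cA$-module $M$ has
\emph{rank one} if $M_\mfp\simeq\cA_\mfp$ for every prime ideal $\mfp$.

\subsection{Feedback Stabilization Problem}
A \emph{plant} with $m$ inputs and $n$ outputs is a matrix
$P\in\cF^{n\times m}$. We use the definitions of \cite{MA,Mo}.

\begin{definition}
A matrix $C\in\cF^{m\times n}$ is a \emph{stabilizing controller} of $P$
if $\det(E_n+PC)$, which equals $\det(E_m+CP)$, is a unit of $\cF$ and
the matrix
\[
  H(P,C)=\begin{bmatrix}
    (E_n+PC)^{-1} & -P(E_m+CP)^{-1}\\
    C(E_n+PC)^{-1} & (E_m+CP)^{-1}
  \end{bmatrix}
\]
is over $\cA$. The plant is \emph{stabilizable} if it has such a
controller.
\end{definition}

\begin{definition}
Fix a prime ideal $\cZ$ of $\cA$ which contains all zerodivisors. A
matrix over $\cF$ is \emph{causal} if each entry can be written as $a/b$
with $a\in\cA$ and $b\in\cA\setminus\cZ$.
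\end{definition}

Whenever we speak of causality, such an ideal $\cZ$ is assumed to be
given. Multiplying the denominators together, we see that for a causal
plant $P$ there is $d\in\cA\setminus\cZ$ such that $dP$ is over~$\cA$.

\begin{definition}[\cite{Mo}]
Write $P=ND^{-1}$, where $N$ and $D$ are over $\cA$ and $\det(D)$ is a
nonzerodivisor. Put $T=\begin{bmatrix}N^t&D^t\end{bmatrix}^t$ and
$t_I=\det(\Delta_IT)$. The ideal $\mft=\sum_{I\in\cI}\cA t_I$ is the
\emph{full-size minor ideal} of $P$.
\end{definition}

\section{Previous Results}\label{S:prev}
This section is for comparison and attribution. None of the results
mentioned in it is assumed later.

\subsection{The Proof by Localization}
The criterion is Theorem~5.2 of \cite{Mo}, and the proof given there is
the only one we know in this generality. It has three stages.
\begin{enumerate}
\item[(a)] Over each $\cA_\mfp$, stabilizability is shown to be
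equivalent to the existence of right- and left-coprime factorizations.
This uses the projectivity of a module attached to the plant, known from
work of Mori and Abe, and the theory of Hermite rings.
\item[(b)] Finitely many local solutions are selected by compactness and
patched together. The denominator of the controller is then made
nonsingular by altering the patching coefficients and one local B\'ezout
identity. Both here and in (a), this needs a lemma on the determinant of
a perturbed matrix, adapted from \cite[Lemma~4.4.21]{Vi}.
\item[(c)] Projectivity of $\mft$ is tested locally and compared with
the local factorizations.
\end{enumerate}
The criteria of \cite{MA} are also proved through coprime factorizations
over rings of fractions. In our proof, (a), (c) and the patching in (b)
are replaced by two determinant computations over $\cF$. The rest of (b)
is replaced by Lemma~\ref{L:roots}.

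\subsection{Known Ideas Used Here}
Lemma~\ref{L:dual} is the textbook fact that an ideal containing a
nonzerodivisor is projective exactly when it is invertible. Its use for
scalar plants is found in \cite{Q1}. Lemma~\ref{L:loop} is the
description of closed loops by projectors, as in \cite{Q2} for integral
domains. The sum of adjugates (\ref{E:L}) is the construction of
generalized inverses due to Bhaskara Rao~\cite{BR}; see \cite{BBP} and,
for arbitrary commutative rings, \cite{LQ}. We apply it to a matrix over
$\cF$ rather than over $\cA$. A related link between ideals of minors
and projective modules is Lipman's lemma~\cite{Li}. Affine combinations
of closed-loop maps already occur in the patching in \cite{Mo}.

Our contribution is the assembly of these facts into a global proof,
together with the scalar correction based on Lemma~\ref{L:roots}, which
we have not seen elsewhere.

\section{Projectivity of the Full-Size Minor Ideal}\label{S:minor}
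It is convenient to divide out the denominator of the plant. Put
\[
  G=TD^{-1}=\begin{bmatrix}P\\E_m\end{bmatrix},\qquad
  g_I=\det(\Delta_IG),\qquad
  \mfg=\sum_{I\in\cI}\cA g_I\subset\cF .
\]
With $\delta=\det(D)$ we have $t_I=\delta g_I$. Hence
$\mft=\delta\mfg$ is isomorphic to $\mfg$, whatever the choice of $N$
and~$D$. The last $m$ rows of $G$ show that $1\in\mfg$.

\begin{lemma}\label{L:dual}
The ideal $\mft$ is projective if and only if there are $c_I\in\cF$
$(I\in\cI)$ such that
\begin{equation}\label{E:c}
  \sum_{I\in\cI}c_Ig_I=1,\qquad
  c_Ig_J\in\cA\quad\text{for all }I,J\in\cI .
\end{equation}
In that case $\mft$ has rank one.
\end{lemma}

\begin{proof}
Every $\cA$-linear map $\varphi:\mfg\to\cA$ is multiplication by
$\varphi(1)$, because $\delta g\in\cA$ and so
$\delta\varphi(g)=\varphi(\delta g\cdot1)=\delta g\,\varphi(1)$ for
$g\in\mfg$. Hence the linear maps $\mfg\to\cA^{\cI}$ are exactly the
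maps $g\mapsto(c_Ig)_I$ with $c_I\in\cF$ and $c_I\mfg\subset\cA$. Such a
map splits the surjection $(a_I)_I\mapsto\sum a_Ig_I$ if and only if
$\sum c_Ig_I=1$. This proves the equivalence.

Given a prime ideal $\mfp$, choose $I$ with $c_Ig_I\notin\mfp$. The
element $c_Ig_I$ annihilates both the kernel and the cokernel of
multiplication by $c_I$ from $\mfg$ to $\cA$. Thus
$\mfg_\mfp\simeq\cA_\mfp$.
\end{proof}

\begin{note}
Up to sign, the full-size minors of $G$ are $1$ and the minors of $P$ of
all orders. The same holds for $\begin{bmatrix}P&E_n\end{bmatrix}$. So
if $P=\widetilde D^{-1}\widetilde N$ is a left fraction over $\cA$, the
full-size minors of
$\begin{bmatrix}\widetilde N&\widetilde D\end{bmatrix}$ generate
$\det(\widetilde D)\mfg\simeq\mft$, and this ideal may be used in place
of $\mft$.
\end{note}

\section{Stabilizability in terms of the Minor Ideal}\label{S:main}
We now state Mori's theorem. We include the existence of a causal
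controller, which he proves along the way.

\begin{theorem}\label{Th:main}
A causal plant $P$ is stabilizable if and only if its full-size minor
ideal $\mft$ is projective. In that case $\mft$ has rank one and $P$ has
a causal stabilizing controller.
\end{theorem}

Two intermediate results precede the proof. The first rewrites the
definition of stabilizability, and the second supplies the correction of
the denominator.

\subsection{Closed Loops as Left Inverses}
\begin{lemma}\label{L:loop}
A plant $P$ is stabilizable if and only if there is a matrix
$L=\begin{bmatrix}Y&X\end{bmatrix}$, with $Y\in\cF^{m\times n}$ and
$X\in\cF^{m\times m}$, such that
\begin{equation}\label{E:left}
  LG=E_m,\qquad GL\text{ is over }\cA,
\end{equation}
and $X$ is invertible over $\cF$. Then $X^{-1}Y$ is a stabilizing
controller.
\end{lemma}

\begin{proof}
The equation $LG=E_m$ says $YP+X=E_m$. Its solutions with $X$ invertible
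correspond to the matrices $C$ with $E_m+CP$ invertible, through
$C=X^{-1}Y$ and $X=(E_m+CP)^{-1}$. From $(E_m+CP)C=C(E_n+PC)$ we get
$C(E_n+PC)^{-1}=XC=Y$, and hence $(E_n+PC)^{-1}=E_n-PY$. Therefore
\[
  H(P,C)=\begin{bmatrix}E_n-PY&-PX\\Y&X\end{bmatrix},\qquad
  GL=\begin{bmatrix}PY&PX\\Y&X\end{bmatrix},
\]
and one of these matrices is over $\cA$ exactly when the other is.
\end{proof}

\subsection{Avoiding the Roots of a Polynomial}
\begin{lemma}\label{L:roots}
Let $f$ be a polynomial of degree at most $m$ over an integral domain,
with $f(1)\neq0$, and let $d$ be a nonzero element of the domain. Then
$f(d^k)\neq0$ for some $k$ with $1\le k\le m+1$.
\end{lemma}

\begin{proof}
If $d,d^2,\dots,d^{m+1}$ are distinct, they cannot all be roots of $f$.
If $d^i=d^j$ with $1\le i<j\le m+1$, then $d^{j-i}=1$ and we take
$k=j-i$.
\end{proof}

\subsection{Proof of Theorem~\ref{Th:main}}
\begin{proof}
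By Lemma~\ref{L:dual}, we have to show that stabilizability implies
(\ref{E:c}), and that (\ref{E:c}) yields a causal stabilizing
controller.

\medskip\noindent
(Only If). Take $L$ as in Lemma~\ref{L:loop} and put
$c_I=\det(L\Delta_I^t)$. The Binet--Cauchy formula gives
$\sum c_Ig_I=\det(LG)=1$. Moreover $c_Ig_J=\det(\Delta_JGL\Delta_I^t)$
is a minor of $GL$, so it lies in $\cA$.

\medskip\noindent
(If). Given (\ref{E:c}), put
\begin{equation}\label{E:L}
  L=\begin{bmatrix}Y&X\end{bmatrix}
   =\sum_{I\in\cI}c_I\adj(\Delta_IG)\,\Delta_I .
\end{equation}
Then $LG=\sum c_Ig_IE_m=E_m$. By Cramer's rule, the $(i,j)$-entry of
$G\adj(\Delta_IG)$ is the determinant of $\Delta_IG$ with its $j$th row
replaced by the $i$th row of $G$. This determinant is $0$ or $\pm g_J$
for some $J\in\cI$. Since $c_Ig_J\in\cA$, the matrix $GL$ is over $\cA$.
Thus $L$ satisfies (\ref{E:left}). In particular $L$, the lower block
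row of $GL$, is over $\cA$.

It remains to make $X$ invertible. Choose $d\in\cA\setminus\cZ$ with
$dP$ over $\cA$. For any multiple $s$ of $d$ in $\cA$, the matrix
\begin{equation}\label{E:Ls}
  L_s=\begin{bmatrix}Y_s&X_s\end{bmatrix}
     =(1-s)L+s\begin{bmatrix}O&E_m\end{bmatrix}
\end{equation}
also satisfies (\ref{E:left}), because $L_sG=(1-s)E_m+sE_m$ and
$GL_s=(1-s)GL+\begin{bmatrix}O&sG\end{bmatrix}$. The polynomial
\[
  f(x)=\det\bigl((1-x)X+xE_m\bigr)\in\cA[x]
\]
has degree at most $m$, and $f(1)=1$. Lemma~\ref{L:roots}, applied in
$\cA/\cZ$, gives $s=d^k$ with $1\le k\le m+1$ and
$\det(X_s)=f(s)\notin\cZ$. As $\cZ$ contains all zerodivisors, $X_s$ is
invertible over $\cF$. By Lemma~\ref{L:loop},
\[
  C=X_s^{-1}Y_s=\adj(X_s)Y_s/f(s)
\]
stabilizes $P$, and the last expression shows that $C$ is causal.
\end{proof}

\begin{example}
The correction (\ref{E:Ls}) cannot be skipped. Let $\cA=\mathbb{R}[z]$,
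$\cZ=(z)$ and $P=1/(1-z)$. Condition (\ref{E:c}) holds with
$c_{\{1\}}=1-z$ and $c_{\{2\}}=0$, and (\ref{E:L}) gives $Y=1-z$, $X=0$.
With $s=d=1-z$ we obtain $Y_s=z(1-z)$ and $X_s=1-z$, so $C=z$.
\end{example}

\begin{note}\label{N:noeth}
If $\cA$ is Noetherian, the equivalence in Theorem~\ref{Th:main} holds
for every plant, with no ideal $\cZ$ given. Indeed, the set of
zerodivisors is then a union of finitely many prime ideals
\cite[Proposition~4.7 and Theorem~7.13]{AM}. Let $d$ be a nonzerodivisor
with $dP$ over $\cA$. Modulo each of these primes, either some positive
power of $d$ is $1$ or the powers of $d$ are all distinct. In both cases
$f(d^{k!})$ is nonzero modulo that prime for all large $k$. So we may
take $s=d^{k!}$ with $k$ large in (\ref{E:Ls}).
\end{note}

\section{Quotient Ideals and Generalized Elementary Factors}\label{S:quot}
For $I\in\cI$, consider the quotient ideal $\mfq_I=((t_I):\mft)$ of
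\cite{Mo} and the generalized elementary factor $\Lambda_{PI}$ of
\cite{MA}. After removal of the denominator $D$, their definitions read
\begin{align*}
  \mfq_I&=\{\lambda\in\cA\mid \lambda\mfg\subset\cA g_I\},\\
  \Lambda_{PI}&=\{\lambda\in\cA\mid \lambda G=K\Delta_IG
        \text{ for some }K\in\cA^{(m+n)\times m}\}.
\end{align*}
The following statement collects Theorems~6.1 and~6.6 of \cite{Mo} and
the criterion of \cite{MA} by generalized elementary factors.

\begin{theorem}\label{Th:quot}
For every plant $P$ and every $I\in\cI$, the ideals $\mfq_I$ and
$\Lambda_{PI}$ have the same radical. If $P$ is causal, the following
are equivalent:
\[
  \textup{(i) $P$ is stabilizable;}\qquad
  \textup{(ii) }\sum_{I\in\cI}\mfq_I=\cA;\qquad
  \textup{(iii) }\sum_{I\in\cI}\Lambda_{PI}=\cA .
\]
\end{theorem}

Since $g_I$ may be a zerodivisor, we cannot divide by it. The next lemma
serves instead.

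\begin{lemma}\label{L:square}
For each $\lambda\in\mfq_I$ there is $c\in\cA$ with $cg_I=\lambda^2$ and
$c\mfg\subset\cA$.
\end{lemma}

\begin{proof}
As $1\in\mfg$, we have $\lambda=\nu g_I$ with $\nu\in\cA$. Put
$c=\nu\lambda$. Then $cg_I=\lambda^2$ and
$c\mfg\subset\cA\nu g_I=\cA\lambda$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Th:quot}]
Let $\lambda\in\mfq_I$, and take $c$ from Lemma~\ref{L:square}. By
Cramer's rule as above, $K=cG\adj(\Delta_IG)$ is over $\cA$, and
$K\Delta_IG=cg_IG=\lambda^2G$. So $\lambda^2\in\Lambda_{PI}$.
Conversely, as in \cite{Mo}, taking minors in $\lambda G=K\Delta_IG$
gives $\lambda^mg_J=\det(\Delta_JK)g_I$ for all $J$, so that
$\lambda^m\in\mfq_I$. Hence the radicals agree, and (ii) is equivalent
to (iii).

By Theorem~\ref{Th:main} and Lemma~\ref{L:dual}, (i) is equivalent to
the solvability of (\ref{E:c}). If (\ref{E:c}) holds, then
$c_Ig_I\in\mfq_I$, which gives (ii). If (ii) holds, write
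$1=\sum\lambda_I$ with $\lambda_I\in\mfq_I$. No maximal ideal contains
all the $\lambda_I^2$, so $1=\sum r_I\lambda_I^2$ with $r_I\in\cA$. Let
$c'_I$ be the element that Lemma~\ref{L:square} assigns to $\lambda_I$.
Then $c_I=r_Ic'_I$ satisfies (\ref{E:c}).
\end{proof}

\section{Concluding Remarks}
For a causal plant, both directions of Mori's criterion are explicit.
The full-size minors of the lower block row of $H(P,C)$ solve
(\ref{E:c}) whenever $C$ is stabilizing. Conversely, any solution of
(\ref{E:c}) gives a causal stabilizing controller through (\ref{E:L})
and (\ref{E:Ls}), after at most $m+1$ tests of membership in $\cZ$.
Causality of the plant is used only in this last step.

\end{document}
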